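# A STRONGLY POLYNOMIAL $m^{3/2+o(1)}$ ALGORITHM FOR MINIMUM COST CIRCULATIONS IN PLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

A randomized algorithm is given for the minimum cost circulation problem in a planar digraph with $m$ edges and arbitrary real capacities and costs. Its answer is always exact. The expected number of operations is $m^{3/2+o(1)}$, whatever the capacities and costs are.

## 1. Introduction

Tardos [18] answered a question of Edmonds and Karp [8] by finding a minimum cost circulation in a number of operations that depends only on the size of the graph. Orlin [15] reduced this number to $O(m\log n\,(m+n\log n))$ for $n$ nodes and $m$ edges. For small integer data the problem can now be solved in almost linear time [5, 19]. For arbitrary data, however, the best published bound known to us is still quadratic, even in planar graphs. We lower the exponent for planar graphs to $3/2$.

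**Theorem 1.1.** *Let a planar digraph with $m$ edges, real lower and upper capacities and real costs be given. A randomized strongly polynomial algorithm finds a minimum cost circulation and an optimal potential, or decides that no feasible circulation exists, in an expected number of $m^{3/2+o(1)}$ operations. Its answer is always correct.*

Planarity is essential to the proof. No improvement is claimed for the circulation problem in general digraphs.

The algorithm has $O(\sqrt m)$ phases of almost linear time. Each phase solves two subproblems. One is a transportation problem between about $\sqrt m$ nodes. The other lives in the dual plane graph and has small integer costs. Most of the paper is devoted to these two subproblems.

An arithmetic operation, a comparison, a random bit and an operation on a word of $O(\log m)$ bits each count as one step. *Strongly polynomial* means that the number of steps (here, its expectation) is bounded by a polynomial in $m$, and that for rational input all intermediate numbers have polynomial size.

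As an application, the earth mover's distance between two real mass distributions on a weighted planar graph, such as a grid of pixels, can be computed exactly within the same bound.

Several ideas are borrowed.

- Rounding the reduced costs comes from [18], and contracting edges of large flow from [15].
- Replacing a network by a small one on a few important nodes was used for maximum flows in [16, 6].
- Section 4 adapts the method of decreasing a barrier along minimum ratio cycles [5], and its use for contracting edges [4]. It changes one sampled edge in place of a whole path, as in [2], and rebuilds a structure by levels, as in [1].
- The counting in Lemma 5.2 is a variant of the sampling lemma of [12].

## 2. Preliminaries

A *network* is a connected digraph, possibly with parallel edges, with costs $c$ on the edges and demands $b$ on the nodes, where $\sum b(v)=0$. For a vector $x$ on the edges, $\partial x(v)$ is the inflow minus the outflow at $v$. A *flow* is a vector $x\ge0$ with $\partial x=b$. It is *optimal* if it minimizes $cx$.

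For a potential $\pi$ and an edge $e=uv$ put
$$c_\pi(e)=c(e)+\pi(u)-\pi(v).$$
The potential is *feasible* if $c_\pi\ge0$, and $e$ is *tight* if $c_\pi(e)=0$. The *optimal* potentials are the feasible ones that maximize $b\pi$. A flow and a feasible potential are both optimal exactly when the flow uses only tight edges. We write $\operatorname{osc}(\pi)=\max\pi-\min\pi$.

A circulation problem with finite capacities $f\le g$ and costs $d$ is turned into a network in the usual way, one component at a time. Replace $e=uv$ by a node $w_e$ of demand $g(e)-f(e)$, an edge $uw_e$ of cost $d(e)$ and an edge $vw_e$ of cost $0$. These edges carry $x(e)-f(e)$ and $g(e)-x(e)$. An old node $v$ gets the demand $\sum_{e\text{ leaves }v}f(e)-\sum_{e\text{ enters }v}g(e)$.

This preserves planarity, and a potential on the new nodes makes all costs non-negative. After checking by (B) below that a flow exists, we add the reverse of each edge, with a cost exceeding the sum of all the old costs. No optimal flow uses the added edges. It therefore suffices to treat strongly connected planar networks with $c\ge 0$.

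The next two lemmas are standard proximity statements.

**Lemma 2.1.** *Let $x'$ be an optimal flow for demands $b'$, and $\pi$ an optimal potential for demands $b$. If $x'(e)>\|b-b'\|_1$, then $c_\pi(e)=0$.*

**Proof.** Let $x$ be optimal for $b$ and suppose $c_\pi(e)>0$, so that $x(e)=0$. Decompose $x'-x$ conformally into paths and cycles. The paths carry at most $\|b-b'\|_1$, so some cycle uses $e$ forwards. Its backward edges have $x>0$ and are tight. Hence the cycle has positive cost, and subtracting it from $x'$ gives a cheaper flow. ∎

Call $b$ *non-degenerate* if $b(S)\ne0$ for every non-empty proper subset $S$ of the nodes. Call $\pi$ *$\delta$-optimal* if $c_\pi\ge-\delta$ and some flow uses only edges with $c_\pi\le\delta$.

**Lemma 2.2.** *In a network with $N$ nodes and non-degenerate demands let $\pi$ be $\delta$-optimal and $\pi'$ be $\delta'$-optimal. Then $\operatorname{osc}(\pi-\pi')\le N(\delta+\delta')$.*

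**Proof.** Otherwise the values of $\pi-\pi'$ have a gap longer than $\delta+\delta'$. Let $S$ be the set of nodes above it. Edges leaving $S$ have $c_\pi>\delta$, so $b(S)\ge0$. Edges entering $S$ have $c_{\pi'}>\delta'$, so $b(S)\le0$. This contradicts non-degeneracy. ∎

We use the following known results. In (A) and (B) the real data are only added, subtracted and compared.

**(A)** (Mozes and Prigan [14].) A planar digraph of size $n$ with non-negative real lengths can be preprocessed in $n^{1+o(1)}$ time so that any distance is found exactly in $\log^{2+o(1)}n$ time.

**(B)** (Borradaile et al. [3].) A maximum flow with many sources and sinks in a planar digraph of size $n$ can be found in $O(n\log^3n)$ time. In particular, we can find a flow using only a given set of edges of a planar network, or decide that none exists.

**(C)** (Wice [19]; the bound of [5] would also do.) Suppose a network has $m$ edges, integer data of absolute value at most $U$, and an optimal flow. Then an integral optimal flow and potential can be found in expected time $m\log^{O(1)}(mU)$.

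In (D) and (E) a graph of size $O(m)$ undergoes polynomially many insertions and deletions of edges. Its edges have positive lengths and may be traversed in both directions. All data are polynomially bounded integers. Both structures are deterministic, and $\alpha=m^{o(1)}$, $\alpha\ge2$, is a common bound.

**(D)** (Chen et al. [4, Section 3].) Let the edges also have *gradients*. The *ratio* of a closed walk is its total gradient, with backward edges counted negatively, divided by its length. In amortized time $m^{o(1)}$ per change one can maintain a closed walk whose ratio is at most $1/\alpha$ times the least ratio of a cycle. The walk is given by $m^{o(1)}$ edges and paths of a maintained forest, whose edges are copies of edges of the graph. With dynamic trees [17] we can therefore evaluate its length and gradient, and draw one of its positions with probability proportional to length, in time $m^{o(1)}$.

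**(E)** (Kyng, Meierhans and Probst Gutenberg [13, Theorem 1.1 and Section 4.3].) For a changing set $Z$ of terminals one can maintain a *sparsifier*. This is a graph with at most $\alpha(|Z|+1)$ edges, on a subset of the nodes containing $Z$. Each of its edges is at least as long as the true distance between its ends. Its distances between terminals are at most $\alpha$ times the true ones. Initialization takes time $\alpha m$. Changing an edge or a terminal takes time $\alpha$, and so changes at most $\alpha$ edges of the sparsifier.

**(F)** (Holm, de Lichtenberg and Thorup [11].) A minimum spanning forest can be maintained under insertions and deletions in polylogarithmic amortized time.

The following two subroutines are developed in Sections 4 and 5.

**Proposition 2.3.** *Let a network have at most $m$ nodes and edges, integer costs of absolute value $m^{O(1)}$, and real demands. There is an algorithm that stops in $m^{1+o(1)}$ steps and, if an optimal flow exists, returns an integral optimal potential with probability at least $1/2$.*

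A *transportation network* has sources of negative demand, sinks of positive demand, and one edge from every source to every sink.

**Proposition 2.4.** *For a transportation network with $N$ nodes and real data, an optimal potential can be found with probability at least $1/2$ in $N^{2+o(1)}$ steps.*

## 3. The algorithm

Let $n=O(m)$ bound the numbers of nodes and edges of the initial network, and put $k=\lceil\sqrt n\rceil$. A phase first solves the problem that has only the $k$ largest demands. After a contraction, no demand exceeds the $k$-th largest one by more than a polynomial factor. The demands can then be rounded to small integers, and planar duality turns small demands into small costs. After a second contraction each of the $k$ nodes has been merged with another node.

Both contractions are of the following kind. Let $x'$ and $\pi'$ be optimal for demands $b'$, and let $\beta\ge\|b-b'\|_1$. To *contract with threshold $\beta$*, replace $c$ by $c_{\pi'}$, contract the edges with $x'(e)>\beta$, add the demands of merged nodes, and delete the loops.

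**The iterative step**

**Input** *A strongly connected planar network with $c\ge0$ and at most $n$ nodes and edges.*

**Output** *An optimal potential, or a network of the same kind with at least $k/2$ fewer nodes.*

0. Let $Z$ consist of $k$ nodes with the largest $|b(v)|$, and let $\Delta$ be the least of these $k$ values. If there are fewer than $k$ nodes, let $Z$ contain all of them and put $\Delta=0$. Obtain $b'$ by moving all demands outside $Z$ to one node of $Z$.

1. By (A) compute the distances between the nodes of $Z$. Apply Proposition 2.4 to the non-zero demands of $b'$, with the distances as costs, and call the result $p$. Put
$$\pi'(v)=\min\{p(z)+\operatorname{dist}(z,v): b'(z)<0\},$$
or $\pi'=0$ if $b'=0$. By (B) find a flow $x'$ for $b'$ on the edges tight for $\pi'$. If there is none, repeat Step 1.

2. If $\Delta=0$, return $\pi'$ and STOP. Otherwise contract with threshold $2n\Delta$.

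3. Put $u=\Delta/(4n(n+1))$. Obtain $b''$ by rounding all demands but one to multiples of $u$ and letting the last one restore the sum zero. On a spanning tree find an integer vector $x^0$ with $\partial x^0=b''/u$. Give the dual plane digraph the costs $x^0$ and the demands $\partial^*c$, where $\partial^*$ is the operator $\partial$ of the dual. Solve this network by Proposition 2.3 and (B), repeating until optimality is verified. Let $x''$ be its vector of reduced costs, and write its optimal flow as $c_{\pi''}$.

4. Contract with threshold $2nu$, using $ux''$ and $\pi''$.

**End**

The whole algorithm repeats the iterative step until it stops. It then adds up the potentials used, extending each as a constant over contracted sets, and finds a flow on the tight edges by (B).

**Theorem 3.1.** *The pairs $(x',\pi')$ and $(ux'',\pi'')$ are optimal for $b'$ and $b''$. An attempt at Step 1 or Step 3 succeeds with probability at least $1/2$. The final potential and flow are optimal.*

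**Proof.** The transportation problem of Step 1 has the same optimum value as the problem with demands $b'$. The potential $\pi'$ is always feasible. If $p$ is optimal, then $\pi'\le p$ at the sources and $\pi'\ge p$ at the sinks. So $\pi'$ is optimal and $x'$ exists. Conversely, the existence of $x'$ certifies optimality.

The circulations of a plane digraph are exactly the vectors of potential differences of its dual, and vice versa. Hence the flows of the dual network in Step 3 are the non-negative vectors $c_\pi$. Its reduced cost vectors are the vectors $x$ with $\partial x=b''/u$. It has a flow because $c\ge0$, and a feasible potential because the primal graph is strongly connected. Thus it has an optimum, and its optimality conditions are those of $(ux'',\pi'')$. Its costs are polynomially bounded by (1) below, so Proposition 2.3 applies.

Consider a contraction. After the change of costs the contracted edges have cost $0$. By Lemma 2.1 every optimal potential is then constant on each contracted set. The loops have non-negative cost and impose no condition. So an optimal potential of the contracted network extends to one of the uncontracted network. Finally, $\Delta=0$ implies $b'=b$. ∎

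**Theorem 3.2.** *An iterative step that does not stop removes at least $k/2$ nodes.*

**Proof.** After a contraction with threshold $\beta$ each remaining edge carries at most $\beta$. Therefore every node satisfies
$$|b(v)|\le(n+1)\beta. \tag{1}$$
After Step 4 this gives $|b(v)|\le\Delta/2$. Each of the $k$ nodes of $Z$ had $|b(v)|\ge\Delta$, so each has been merged with another node. ∎

## 4. Networks with small costs

We prove Proposition 2.3, assuming that $m$ is large. Fix an optimal flow $x^*$. Shortest path distances in its residual graph give an integral optimal potential $\pi^*$ such that $s=c_{\pi^*}$ is at most $U$. Here $U=m^{O(1)}$ is a known integer with $U\ge m$ and $U\ge\max|c|$. Only the analysis uses $x^*$, $\pi^*$ and $s$.

The algorithm looks for edges with $s(e)=0$. Every edge has a length $\ell(e)$, which is a multiple of $\rho=U^{-20}$. Initially all edges are *open* and have length $U$.

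To *touch* an open edge with sign $\sigma=\pm1$, replace its length by $\ell(e)/(1+\sigma\eta)$, rounded to a multiple of $\rho$ and capped at $U$. The parameter $\eta=m^{-o(1)}$ is chosen later. If the length falls below $U^{-3}$, the edge becomes *closed* and gets length $\rho$. Touching a closed edge has no effect.

The gradient $a(e)$ is $c(e)-\ell(e)$ on open edges and $c(e)$ on closed ones. We maintain (D) for these data, in units of $\rho$. Write $\|y\|=\sum\ell(e)|y(e)|$.

Let $B$ be the sum of $|b(C)|$ over the components $C$ of the graph of closed edges. When $B=0$, the algorithm returns an integral feasible potential that makes all closed edges tight. It is found by (C), after adding reverse copies of the closed edges with negated costs and setting the demands to zero. If all closed edges have $s=0$, this potential differs from $\pi^*$ by a constant on each component, so it is optimal.

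The run is divided into *stages*. A stage ends as soon as $B$ has dropped to at most half of its value at the start of the stage. At that start, let $b^0$ place the demand $U^{10}b(C)/B$ on one node of each component $C$. Round $b^0$ towards zero and adjust one entry, to obtain an integer vector $\bar b$ with sum zero and $\|\bar b-b^0\|_1\le2m$.

There are at most $m$ stages, and at most $2m$ components ever exist. A component survives the rounding only while $B/U^{10}\le|b(C)|\le B$, that is, in $O(\log m)$ stages. Thus the supports of all the vectors $\bar b$ have total size $O(m\log m)$. A heap and binary search produce them in $m\log^{O(1)}m$ steps.

### Routing the demands

We keep approximate lengths $\lambda$. An *update* resets $\lambda(e)$ to $\ell(e)$ when their ratio leaves $[1/2,2]$. Let $\operatorname{opt}(d)$ be the least value of $\sum\lambda(e)|y(e)|$ subject to $\partial y=d$.

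A *piece* $(p,q,z,L)$ sends $z>0$ units from $p$ to $q$, where $L$ is at least the $\lambda$-distance between $p$ and $q$. Its *weight* is $zL$. We maintain pieces that together meet the demands $\bar b$. Put
$$r=\left\lceil\sqrt{\log m/\log\alpha}\right\rceil,\qquad K=\lceil m^{3/r}\rceil,\qquad \Gamma=(1+2\alpha)^{r+1}.$$
All three are $m^{o(1)}$. The pieces lie in levels $0,\dots,r$, of weights $T_0,\dots,T_r$ and total weight $T$. Each level has its own sparsifier (E) for $\lambda$, and its pieces are flows on edges of that sparsifier. There is one spare sparsifier.

Let $d_j$ be the part of $\bar b$ not met by the levels above $j$. To *solve* level $j$, make the support of $d_j$ the terminal set of the spare sparsifier, and route $d_j$ optimally in it by (C). The weight of the result is at most
$$\alpha\operatorname{opt}(d_j)\le\alpha\Big(\operatorname{opt}(\bar b)+\sum_{i>j}T_i\Big). \tag{2}$$
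To *install* the result, make it level $j$, exchange the two sparsifiers, and empty all lower levels.

At the start of a stage, level $r$ is solved and installed. After the $t$-th update of the stage, we drop the pieces whose sparsifier edges have changed. Then we solve and install level $j$, where $K^j$ is the largest power of $K$ dividing $t$. These installations are called *regular*. There will be at most $m^2$ updates, so $j<r$.

For $j<r$ the vector $d_j$ is zero after an installation above $j$, and it gains at most $2r\alpha$ non-zero entries per update. So level $j$ can be solved in expected time $\sigma_jm^{o(1)}$, where $\sigma_j=K^{j+1}$ for $j<r$ and $\sigma_r$ is the size of the support of $\bar b$.

A *trial* runs through $j=0,\dots,r$. With probability $1/\sigma_j$ it solves level $j$, and it installs the result if $T_j>0$ and the new weight is at most $T_j/2$. A trial never increases $T$. Trials and updates take amortized expected time $m^{o(1)}$. Call a trial *idle* if $T>\Gamma\operatorname{opt}(\bar b)$ when it begins.

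**Lemma 4.1.** *The expected number of idle trials is at most $W$ times the sum of $m$ and the expected number of updates, where $W=m^{o(1)}$ does not depend on $\eta$.*

**Proof.** At an idle trial some $j$ satisfies $T_j>2\alpha(\operatorname{opt}(\bar b)+\sum_{i>j}T_i)$, for otherwise downward induction gives $T\le\Gamma\operatorname{opt}(\bar b)$. By (2) the trial makes an installation at this level with probability $1/\sigma_j$. So it suffices to bound the sum of $\sigma_j$ over all installations made by trials.

By (2) all weights are polynomially bounded multiples of $\rho$. Only a regular installation at level $j$ can increase $T_j$. Hence trials install at level $j$ at most $O(\log m)$ times per regular installation there. The sum of $\sigma_j$ over the regular installations is $O(m\log m)$ at level $r$, and at most $K$ per update at each other level. ∎

### The main loop

Put $\kappa=1/(24\alpha\Gamma)$, and let $\eta$ be the largest power of $1/2$ not exceeding $\min\{\kappa/(4\alpha),\,1/(30\alpha W)\}$. While $B>0$, but at most $m^2$ times, perform one of the following steps. An edge drawn from a walk is touched with sign $+1$ if it is traversed forwards at that position, and with sign $-1$ otherwise.

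1. If the walk of (D) has ratio at most $-\kappa/\alpha$, draw a position with probability proportional to length and touch its edge.

2. Otherwise make a trial, and draw a piece $(p,q,z,L)$ with probability $zL/T$. In a second copy of (D), with lengths $\ell$ and zero gradients, temporarily insert an edge $qp$ of length $L$ and gradient $-1$. Some cycle now has ratio at most $-1/(3L)$. So the maintained walk passes the new edge a net number $j\ge1$ of times and has length at most $3\alpha Lj$. Draw at most one of its other positions, a position on $e$ having probability $\ell(e)/(3\alpha Lj)$, and touch its edge.

We analyse the run up to and including the first step, if any, that closes an edge with $s(e)>0$. Before that, the reduced gradient $a^*=a_{\pi^*}$ equals $s-\ell$ on open edges and $0$ on closed edges. It agrees with $a$ on circulations.

**Lemma 4.2.** *At the start of every step there is a vector $y^*$ with $\partial y^*=\bar b$ and $a^*y^*\le-\frac34\|y^*\|$.*

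**Proof.** Multiply $x^*$ by the factor used in defining $b^0$. Change it on closed edges so that it meets the demands $b^0$, and discard the cycles of a conformal decomposition. The resulting vector $y^0$ has entries of absolute value at most $U^{10}$. On open edges it is non-negative, and it vanishes there unless $s=0$.

Let $A$ be the contribution of the open edges to $\|y^0\|$. Then $a^*y^0=-A$ and $\|y^0\|\le A+1$. Since the stage has not ended, the open edges carry at least $U^{10}/4$ in total, so $A\ge U^7/4$.

Obtain $y^*$ by also routing $\bar b-b^0$ on a spanning tree. This changes both $\|y^0\|$ and $a^*y^0$ by at most $2U^3$, and the claim follows. ∎

**Proof of Proposition 2.3.** Let
$$\Phi=\sum_e\Big(\frac{s(e)}{\ell(e)}+\ln\big(2U^3\ell(e)\big)\Big),$$
where a closed edge keeps the term it had just before its length was set to $\rho$. All terms are non-negative, and the initial value is $\Phi_0=O(m\log m)$. Touching $e$ with sign $\sigma$ increases $\Phi$ by at most
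$$\sigma\eta\,a^*(e)/\ell(e)+2\eta^2. \tag{3}$$
Indeed, $-\ln(1+\sigma\eta)\le-\sigma\eta+\eta^2$. Rounding adds $O(U^7\rho)\le\eta^2$. Capping cannot increase the term, because $s(e)\le U$.

Put $\mu=\eta\kappa/(2\alpha)$. By (3), a step of the first kind changes $\Phi$ in expectation by at most $-\eta\kappa/\alpha+2\eta^2\le-\mu$.

In a step of the second kind no cycle has ratio below $-\kappa$. Hence $|ay|\le\kappa\|y\|$ for every circulation $y$. For each piece take the walk that would be obtained if it were drawn, omit the temporary edge, and multiply by $z/j$. The sum $y$ of these vectors has $\partial y=\bar b$ and $\|y\|\le3\alpha T$. By Lemma 4.2,
$$a^*y=a^*y^*+a(y-y^*)\le-\tfrac12\|y^*\|+3\alpha\kappa T .$$
By (3) the expected change of $\Phi$ is at most
$$\frac{\eta\,a^*y}{3\alpha T}+2\eta^2\le-\frac{\eta\|y^*\|}{6\alpha T}+\eta\kappa+2\eta^2 .$$
This is always at most $4\alpha\mu$. If the trial was not idle, then $T\le\Gamma\operatorname{opt}(\bar b)\le2\Gamma\|y^*\|$, and the bound is at most $-\eta\kappa+2\eta^2\le-\mu$.

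Let $S$ and $I$ be the expected numbers of steps and of idle trials. Summing over the steps gives
$$0\le\mathbf E\,\Phi_{\rm final}\le\Phi_0-\mu S+5\alpha\mu I. \tag{4}$$
Except when it is closed, an edge needs at least $1/(3\eta)$ touches to cause an update. So Lemma 4.1 gives $I\le W(2m+3\eta S)$. By the choice of $\eta$, (4) yields
$$S\le2\Phi_0/\mu+20\alpha Wm=m^{1+o(1)},$$
and then also $\mathbf E\,\Phi_{\rm final}\le m^{1+o(1)}$.

Closing an edge with $s(e)>0$, hence $s(e)\ge1$, makes $\Phi\ge U^3$. This has probability $o(1)$, and so does reaching $m^2$ steps. Each step takes amortized expected time $m^{o(1)}$. Stopping the run at four times the resulting bound on its expected time proves the proposition. ∎

By repeating $O(\log m)$ times and keeping the feasible potential with the largest $b\pi$, the error probability can be made $m^{-C}$ for any constant $C$. We use this version below.

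The same algorithm decides whether a given set of edges carries a flow. Give these edges cost $0$, join a new node to all nodes in both directions at cost $1$, and test whether the optimum is $0$.

## 5. The transportation problem

We prove Proposition 2.4, assuming that $N$ is large. Add a sufficiently small $\xi>0$ to all demands but one, and subtract $(N-1)\xi$ from the last. The demands become non-degenerate, and an optimal potential for them is optimal for the old ones. Demands will only be used in sign tests of integer combinations with bounded coefficients, so $\xi$ can be carried symbolically.

Fix an optimal flow $x^*$ and an optimal potential $\pi^*$. Put $s=c_{\pi^*}$ and $\operatorname{err}(\pi)=\operatorname{osc}(\pi-\pi^*)$, so that $|c_\pi-s|\le\operatorname{err}(\pi)$. For $t\ge0$ let $E_t$ be the set of edges with $s(e)\le t$. By non-degeneracy the support of $x^*$, and hence every $E_t$, connects all nodes.

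We decrease $\operatorname{err}(\pi)$ by rounding costs. To do so on few edges, we guess that a random forest will stay almost tight, and use its paths in place of most edges. A guess involving fewer nodes lasts longer but saves less. The guesses are therefore nested, and each is checked one level higher.

### Random forests

A *sample of level $i$* consists of a set $R$, which contains each node independently with probability $2^{-i}$, and a random order of all edges. For an edge set $Y$ it defines a forest $F(Y)$ with two kinds of edges.

- The *core* is the minimum spanning forest, for the random order, of the subgraph $Y[R]$ induced by $R$.
- The *hook* of a node $v\notin R$ is the first edge of $Y$ joining $v$ to $R$, if there is one.

Directions are ignored here. An edge is *spanned* if its ends lie in one tree of $F(Y)$. We shall use two evident facts. If $e\in F(Y)$ and $e\in Y'\subseteq Y$, then $e\in F(Y')$. If $F(Y)\subseteq Y'\subseteq Y$, then $F(Y')=F(Y)$, and the same holds separately for the core and for each hook.

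**Lemma 5.1.** *For a fixed $Y$ and a sample of level $i$, the expected number of unspanned edges of $Y$ is at most $4N2^i$.*

**Proof.** For $e=vw\in Y$, let $vv'$ be the first edge of $Y$ joining $v$ to $R-w$, and let $ww'$ be the first joining $w$ to $R-v$. Call $e$ *good* if $v'$ and $w'$ exist and are connected in $Y[R-v-w]$. A good edge is spanned, whichever of its ends lie in $R$.

Goodness is independent of whether $v$ and $w$ lie in $R$. So the expected number of bad edges is $4^i$ times the expected number of bad edges of $Q=Y[R]$. It suffices to bound the latter by $4|R|$ for fixed $R$. A bad edge $vw$ of $Q$ falls under one of three cases.

(i) *It is a bridge.* There are at most $|R|$ bridges.

(ii) *One of $vv'$, $ww'$ lies in a different block from $vw$.* Root each component of $Q$ at a node. Let $n_v$ count the edges at $v$ in blocks whose node nearest the root is $v$. The other edges at $v$ lie in a single block, and $\sum n_v\le|R|$ since $Q$ is simple. At most $2n_v(\deg v-1)$ ordered pairs of edges at $v$ lie in different blocks. The edge $vv'$ is uniform among $\deg v-1$ edges. So this case contributes at most $2|R|$ in expectation.

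(iii) *Both lie in the block of $vw$.* Then two $v$–$w$ paths have non-empty interiors in different components of $Q-v-w$. Call such an edge a *chord*. We claim that a simple graph on $q\ge3$ nodes has at most $q-3$ chords.

Take a chord $vw$ and one of its two components $C$. Split the graph into the subgraph induced by $C+v+w$ and the subgraph obtained by deleting $C$. Their orders satisfy $3\le q_1,q_2<q$ and $q_1+q_2=q+2$. Every other chord remains a chord of the part containing it, because an excursion of a path into the other part can be replaced by the edge $vw$. Induction gives at most $(q_1-3)+(q_2-3)+1=q-3$ chords. ∎

Take $\lceil4\log_2N\rceil$ independent samples at each level $i<h$, where $2^h=\Theta(N\log^3N)$ with a sufficiently large constant. There are at most $N^2$ different sets $E_t$. So Lemma 5.1 and Markov's inequality show that the following holds with probability $1-o(1)$.

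(∗) *For every $t$ and $i$, some sample of level $i$ leaves at most $8N2^i$ edges of $E_t$ unspanned by $F(E_t)$.*

For the analysis we define a measure $\nu$ on the positive reals. An edge $e$ with $s(e)>0$ is *critical* for a sample if $e\in F(E_{s(e)})$. Further, the numbers $0\le t<s(e)$ with $e\in F(E_t+e)$ form an interval $[0,\tau)$, where $\tau$ depends on $e$ and on the sample. The measure consists of the following point masses:

- $2^i$ at $s(e)$, for each sample of level $i$ and each of its critical core edges $e$;
- $1$ at $s(e)$, for each sample and each of its critical hooks $e$;
- $1/N$ at $s(e)$, for each edge with $s(e)>0$;
- $1/N$ at $\tau$, for each sample and each edge with $\tau>0$.

**Lemma 5.2.** *The expected total mass of $\nu$ is $O(N\log^3N)$.*

**Proof.** There are $O(\log^2N)$ samples. Fix one, condition on its set $R$, and list the edges by increasing $s$. The $j$-th edge joining a node to $R$ is a critical hook with probability at most $1/j$. So hooks contribute $O(N\log N)$. The last two kinds of mass contribute $O(N)$.

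For the core, generate the random order by independent uniform keys in $[0,1]$. Call an edge inside $R$ *$p$-free* if its ends are not connected by earlier listed edges inside $R$ with keys at most $p$. This property is independent of its own key.

The $p$-free edges with keys at most $p$ form a forest. Hence, for $p\le1/2$, the expected number of $p$-free edges with keys in $(p,2p]$ is at most $|R|$. Every critical core edge with key in $(p,2p]$ is $p$-free. Also, the expected number of edges inside $R$ with keys at most $1/N$ is at most $|R|$. Summing over $p=1/2,1/4,\dots$ gives $O(|R|\log N)$ critical core edges in expectation. Finally $\mathbf E|R|=N2^{-i}$. ∎

Thus, with probability at least $3/4$, (∗) holds and the total mass is less than $2^h$. We assume both from now on.

### The recursion

Each sample keeps its own edge set $Y$, initially the set of all edges. It maintains $F(Y)$, using (F) for the core.

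A *state* is a pair $(\pi,\varepsilon)$. It is *correct* if $\operatorname{err}(\pi)\le\varepsilon$ and every $Y$ contains $E_\varepsilon$. To *refresh*, do the following for each sample: while $F(Y)$ contains an edge with $c_\pi>2\varepsilon$, delete that edge from $Y$. Refreshing a correct state keeps it correct and makes it *fresh*, meaning that every $F(Y)$ lies in $E_{3\varepsilon}$.

The recursion works with networks $H$ on the same nodes and with the same demands, whose edges are *ordinary* or *special*. In the original network all edges are ordinary. The *reduction of $H$ to level $i$* is formed as follows.

- Keep the special edges. For each sample of level $i$, add as special edges the edges of $F(Y)$ and the reverses of its core edges, with negated costs. The path in $F(Y)$ from a source to a sink of the same tree is then a directed path of special edges.
- Call an ordinary edge $e$ a *candidate* if $c_\pi(e)\le2\varepsilon$. Its *defect* is the minimum, over the samples of level $i$ that span it, of the cost of its forest path minus $c(e)$. The defect is infinite if none spans it. Of the ordinary edges keep only the $10N2^i$ candidates of largest defect, or all candidates if there are fewer.

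Extend $s=c_{\pi^*}$ to special edges. Call $H$ *$t$-valid* if the following two conditions hold.

- All its edges have $s\ge-2Nt$.
- Every edge used by $x^*$ is an ordinary edge of $H$, or can be replaced by a path of special edges each having $s\le2Nt$.

In a $t$-valid network $\pi^*$ is $2Nt$-optimal.

**Lemma 5.3.** *Let the state be correct and fresh, let $0\le t\le\varepsilon$, and suppose $\nu((t,3\varepsilon])<2^i$. If $H$ is $t$-valid, then so is its reduction to level $i$.*

**Proof.** Consider a sample of level $i$. Any edge of $F(E_{3\varepsilon})$ with $s>t$ is critical. So there is no such core edge, and there are fewer than $2^i$ such hooks. We have $F(Y)=F(Y\cap E_{3\varepsilon})$ and $E_t\subseteq Y\cap E_{3\varepsilon}$. Therefore $F(Y)$ and $F(E_t)$ have the same core, and their hooks differ at fewer than $2^i$ nodes. In particular the new reverse edges have $s\ge-t$.

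Now take the sample given by (∗). All candidates lie in $E_{3\varepsilon}$. Set aside

- those outside $E_t$, fewer than $N2^i$;
- those at a node whose hook differs, fewer than $N2^i$;
- those in $E_t$ not spanned by $F(E_t)$, at most $8N2^i$.

Every other candidate has a forest path inside $E_t$. Defects can be computed with $s$ in place of $c$, so its defect is at most $Nt$. Hence every discarded candidate has defect at most $Nt$.

An ordinary edge used by $x^*$ has $s=0$ and is a candidate. If it is discarded, one of its forest paths has total $s$-value at most $Nt$. The core edges on this path have $|s|\le t$ and the hooks have $s\ge0$. So every edge of the path has $s\le2Nt$. ∎

An *offer* $(\tilde\pi,\tilde\varepsilon)$ is accepted, and becomes the state, if $\tilde\varepsilon\le\varepsilon/2$ and $\operatorname{osc}(\tilde\pi-\pi)\le2\varepsilon$. Put $M=80N^2$.

**The procedure** $\operatorname{Advance}(i,H,\pi,\varepsilon)$, for $1\le i\le h$

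Perform the following round twice.

1. Refresh.

2. If $i=1$, let $\pi'$ make all edges of $F(Y)$ tight for one sample of level $0$. Otherwise let $H'$ be the reduction of $H$ to level $i-1$, and put $\pi'=\operatorname{Advance}(i-1,H',\pi,\varepsilon)$.

3. Find the least $\delta\ge0$ for which $\pi'$ is $\delta$-optimal in $H$, by binary search among the values $|c_{\pi'}(e)|$ and the test at the end of Section 4. Offer $(\pi',2N\delta)$.

4. Repeat the following $\lceil\log_2(25NM)\rceil$ times. Put $u=\varepsilon/(8N)$. Take the edges of $H$ with $|c_\pi|\le2\varepsilon$, with costs $\lceil c_\pi/u\rceil+1$. Find an optimal potential $p$ by Proposition 2.3, and offer $(\pi+up,\varepsilon/2)$.

Then undo the deletions made by this call and return $\pi$. Do so at once if the call's own refreshes exceed $N2^i$ deletions. An offer that cannot be computed, for instance because $\varepsilon=0$ in Step 4, is skipped.

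**End**

There are only $N\log^{O(1)}N$ calls to Proposition 2.3. So we may assume that all those made on networks having an optimal flow succeed.

**Lemma 5.4.** *Suppose that $\operatorname{Advance}(i,H,\pi,\varepsilon)$ starts in a correct and fresh state, that $H$ is $t$-valid, and that $\nu((t,3\varepsilon])<2^i$. Then the potential returned has error at most $Mt$.*

**Proof.** Put $\theta=16N^2t$. Say that the call has *settled* once both $\operatorname{err}(\pi)$ and $\varepsilon$ are at most $\theta$. Later offers move $\pi$ by at most $2\theta+\theta+\dots\le4\theta$, so the final error is at most $5\theta=Mt$. We show that the state stays correct until the call settles, and that it does settle. A correct, unsettled state has $\varepsilon>\theta$.

*Step 3 is sound for any $\pi'$.* By Lemma 2.2, $\operatorname{err}(\pi')\le N(\delta+2Nt)$. If $\delta\ge2Nt$, the offered state is correct. Otherwise its error and its second entry are at most $4N^2t$, and accepting it settles the call.

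*Each repetition in Step 4 halves $\varepsilon$ and keeps the state correct.* Here $2Nt\le u$. The flow showing that $\pi^*$ is $2Nt$-optimal in $H$ uses only edges with $|c_\pi|\le2\varepsilon$. So $\pi^*$ is $u$-optimal in the subnetwork of Step 4. The rounded costs, multiplied by $u$, lie between $c_\pi+u$ and $c_\pi+2u$. Hence there is no negative cycle, an optimum exists, and $\pi+up$ is $2u$-optimal in the subnetwork. By Lemma 2.2 its error is at most $3Nu<\varepsilon/2$, and the offer is accepted.

*The limit on deletions is not reached before the call settles.* Let $\varepsilon_0$ and $Y_0$ be the initial values. An edge $e$ deleted in a correct state has $s(e)>\varepsilon$ and $e\in F(E_\varepsilon+e)$. So its number $\tau$ exceeds $\varepsilon>t$. Suppose $\tau>3\varepsilon_0$. Then $s(e)>3\varepsilon_0$ and $e\in F(E_{3\varepsilon_0}+e)$. Since $F(Y_0)\subseteq E_{3\varepsilon_0}$, this gives $e\in F(F(Y_0)+e)=F(Y_0)$, a contradiction. So each deletion has its own mass $1/N$ in $(t,3\varepsilon_0]$, and there are fewer than $N2^i$ deletions.

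*Two rounds suffice.* Consider a round that starts unsettled, with the value $\varepsilon_1$. Let $t'\ge t$ be least with $\nu((t',3\varepsilon_1])<2^{i-1}$. We claim that after Step 3 the call has settled or $\varepsilon\le8NMt'$.

This is clear unless $\varepsilon_1>8NMt'$. In that case $\operatorname{err}(\pi')\le Mt'$. For $i>1$ this follows from Lemma 5.3 and induction, since $H$ is also $t'$-valid. For $i=1$ the first paragraph of the proof of Lemma 5.3 shows that $F(Y)$ is a spanning tree inside $E_{t'}$, so the error is at most $Nt'$. Consequently $\delta\le Mt'+2Nt\le2Mt'$, and the offer of Step 3 is accepted. This proves the claim.

After Step 4, therefore, the call has settled or $\varepsilon\le8t'/25$. If $t'=t$, it has settled in either case. If $t'>t$, minimality gives $\nu([t',3\varepsilon_1])\ge2^{i-1}$, and now $3\varepsilon<t'$. So a first round that does not settle the call leaves $\nu((t,3\varepsilon])<2^{i-1}$. The second round then has $t'=t$. ∎

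**Proof of Proposition 2.4.** The state $\pi=0$, $\varepsilon=N\max|c|$ is correct, because $E_0$ connects all nodes. Refresh, and call $\operatorname{Advance}$ at level $h$ on the original network, which is $0$-valid. By Lemma 5.4 with $t=0$, the result has error $0$ and so is optimal. Our assumptions hold together with probability at least $1/2$.

The time bound does not depend on these assumptions. Setting up the samples and the first refresh take $N^2\log^{O(1)}N$ steps. There are at most $2^{h-i}$ calls at level $i$. Each has a network with $O(N2^i+N\log^2N)$ edges and makes $O(N2^i)$ deletions. So it takes $2^iN^{1+o(1)}$ steps apart from its recursive calls. The total is $h2^hN^{1+o(1)}=N^{2+o(1)}$. ∎

## 6. Complexity

We first recall the earlier bounds, for $n$ nodes and $m$ edges. The faster version of the algorithm in [18] needs $O(m^2\log m)$ maximum flow computations. Galil and Tardos [9] obtained the time bound $O(n^2(m+n\log n)\log n)$. Orlin's algorithm [15] needs $O(m\log n)$ shortest path computations. With the linear time shortest path algorithm of [10], this is $O(n^2\log n)$ in simple planar graphs. The almost linear and nearly linear bounds of [5, 19], and of [7] for planar graphs, assume integer data and grow with their length.

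**Proof of Theorem 1.1.** Correctness is Theorem 3.1. Let $n=O(m)$ and $k=\lceil\sqrt n\rceil$ be as in Section 3. By Theorem 3.2 there are $O(\sqrt n)$ iterative steps.

In each of them the $k^2$ distances take $n^{1+o(1)}$ time by (A). An attempt at Step 1 takes $k^{2+o(1)}$ time for Proposition 2.4, one run of Dijkstra's algorithm for $\pi'$, and one application of (B). An attempt at Step 3 takes $n^{1+o(1)}$ time. The expected number of attempts is at most two for each. The expected total is therefore
$$O(\sqrt n)\cdot n^{1+o(1)}=m^{3/2+o(1)}.$$

Every integer part taken by the algorithm is polynomially bounded, so binary search finds it with $O(\log m)$ comparisons. Numbers derived from the real data are only added, subtracted, compared, and multiplied or divided by polynomially bounded integers. Failed attempts are discarded. Hence each such number is a linear combination of the input numbers with rational coefficients of polynomial size. All other numbers have polylogarithmic length. Thus the algorithm is strongly polynomial. ∎

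**Remark.** Solving the transportation problems by Orlin's algorithm, with $k=n^{1/3}$, would give $m^{5/3+o(1)}$. It is Section 5 that brings the exponent down to $3/2$.

## 7. Extensions to more general problems

Prescribed real supplies and demands at the nodes of the planar digraph only change the vector $b$ in Section 2. So Theorem 1.1 holds for planar minimum cost flows with any number of sources and sinks. The optimal potential also describes the whole optimal face: it consists of the feasible solutions that are at the lower capacity on edges of positive reduced cost and at the upper capacity on edges of negative reduced cost.

Infinite capacities are handled in the standard way. Let $L$ exceed the sum of the absolute values of all demands and finite capacities. If the problem has a feasible solution, or an optimal one, then it has such a solution with all entries of absolute value less than $L$. So we replace the infinite capacities by $\pm L$ and solve the finite problem. If the resulting potential forces some edge to one of these artificial capacities, the original problem is unbounded. Otherwise the solution found is optimal for it.

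Planarity was used for the distances in Step 1, for the duality in Step 3, and in (B). We do not know whether the exponent $3/2$ can be attained in arbitrary digraphs, or without randomization.
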